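\documentclass[conference,10pt]{IEEEtran}
\usepackage{amsmath,amssymb,amsfonts,bm,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newenvironment{Proof}{\medskip\par\noindent{\bf Proof:\ }}{\mbox{\,$\blacksquare$}\par\medskip}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\EE}{\mathbb{E}}
\allowdisplaybreaks

\title{Optimal Group Testing with Both High \\ and Low Infection Probabilities}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study zero-error adaptive group testing of independent items in a population that has both a sparse low-risk part and a high-risk part. When the high risks are at least Ungar's cutoff $(3-\sqrt5)/2$, we determine the minimum expected number of tests over all adaptive algorithms, up to a factor $1+o(1)$. The answer is a water-filling formula, which can lie strictly between the entropy and the cost of testing the two parts separately. When the high risks are bounded below by a constant greater than $1/4$, we give a necessary and sufficient condition for the entropy bound to be attainable. For arbitrary risks, we show that the optimum is asymptotic to $\sum_i h(\min\{p_i,1/2\})$ once the low-risk part carries a fraction $\frac12\log_2 3-\frac13\approx0.459$ of this sum, and that this fraction is best possible. Our algorithm treats high-risk items as noise in a search for low-risk defectives and decodes the noise afterwards. Our converse contains both the entropy bound and Ungar's theorem.
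\end{abstract}

\section{Introduction}
Group testing, which goes back to Dorfman \cite{dorfman}, identifies the defective members of a population by testing pools. A pool is positive exactly when it contains a defective. In the adaptive probabilistic problem \cite{sobel}, items are defective independently, pools may depend on earlier results, and the aim is to classify every item correctly with the fewest tests on average.

Two extremes of this problem are well understood. When defectives are rare, binary splitting \cite{hwang72} meets the entropy lower bound to first order. When every item is defective with probability at least
\begin{align}
p_U=\frac{3-\sqrt5}{2}\approx0.382,
\end{align}
Ungar \cite{ungar} showed that individual testing is optimal.

If the infection probabilities are not identical, one population can contain both extremes, for example, symptomatic patients and members of the general public. The natural policy is to pool the low-risk items and to test the high-risk items one by one. We show that this policy can waste a constant fraction of the tests, and we find the optimum.

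\subsection{Related Works}
The problem with non-identical probabilities was introduced in \cite{nebenzahl}. Let $H(\bm X)$ be the entropy of the population and $\mu$ the expected number of defectives. Li et al.\ \cite{li} use $2H(\bm X)+O(\mu)$ tests. Kealy et al.\ \cite{kealy} reduce the leading factor to $1$. Doger and Ulukus \cite{doger}, whose paper is our starting point, prove the bound $H(\bm X)+3\mu+1$ for all probabilities below $1/2$. They form pools that are negative with probability near $1/2$, and return inconclusive items to the population. We keep both principles. The bounds of \cite{kealy,doger} identify the optimum to first order only when $\mu=o(H(\bm X))$, which fails once high-risk items carry a constant share of the entropy.

Outside the sparse regime, the best nested procedure for identical probabilities is analyzed in \cite{zaman}, and \cite{aldridge} shows that more than $0.95$ bits per test are achievable at every prevalence up to $1/2$. Yao and Hwang prove that the optimal cost is monotone in the prevalence \cite{yao-mono}, and extend Ungar's criterion for individual testing to unequal probabilities \cite{yao-ind}.

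The algorithms of \cite{kealy,doger} pool items of similar risk, which is optimal for Dorfman's procedure \cite{hwang75}. It has been observed that mixing can help. Malinovsky \cite{malinovsky} gives a four-item example for Sterrett's procedure. Closest to our setting, Brier et al.\ \cite{brier} mix a group of risk below $0.23$ with a much larger group of lower risk, in order to come within $1\%$ of the entropy bound. To our knowledge, the optimum over all adaptive algorithms has not been determined for populations in which low and high risks both contribute to the leading term.

\subsection{Our Contributions}
Suppose that there are $n$ high-risk items, and that the low-risk items have total entropy $H_{\cL}$. If all high risks are at least $p_U$, we prove in Theorem~\ref{thm:main} that the optimal expected number of tests is asymptotic to
\begin{align}
n+\max_{1/4\le r\le1/2}\frac{H_{\cL}-\sum_{i:\,p_i<r}D(p_i\|r)}{\log_2(1/r)},
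\end{align}
where the sum is over high-risk items and $D$ is the binary divergence. This expression is also a lower bound for every finite population. Theorem~\ref{thm:threshold} says exactly when the entropy bound is attainable if the high risks exceed $1/4$. Theorem~\ref{thm:universal} gives a sharp sufficient condition that holds for arbitrary risks. Under that condition, every item of risk below $1/2$ costs only its entropy, so the cutoff for pooling moves from $p_U$ to $1/2$.

Our algorithm adds high-risk items to the pools of a search for a low-risk defective. They act as noise, which we handle by the quantile rule of posterior matching \cite{horstein,shayevitz}; noisy binary search has also been used for noisy group testing \cite{teo}. The difference here is that the noise is itself data that we want. Once the search is over, it can be read from the old results with no further tests.

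Our converse shows that every zero-error algorithm must make many tests whose results are guessed correctly in advance: on average, at least one for each non-defective item of risk at least $p_U$. This limits the information gained per test.

\section{System Model}
Item $i$ of a finite population $\cP$ has status $X_i\in\{0,1\}$ and \emph{risk} $p_i=\PP(X_i=1)\in(0,1)$. The statuses are independent. We write $q_i=1-p_i$ and $q=1-p$. Let $T^*$ be the minimum expected number of tests of an adaptive algorithm that recovers $\bm X$ with zero error. Randomization does not reduce $T^*$, since the coins can be fixed at their best values.

Logarithms are to base $2$, and $h$ is the binary entropy function. For $\cA\subseteq\cP$, let $H_{\cA}=\sum_{i\in\cA}h(p_i)$ and $\mu_{\cA}=\sum_{i\in\cA}p_i$. Let $V_{\cA}=\sum_{i\in\cA}p_iq_i\log^2(q_i/p_i)$, which is the variance of $\log(1/\PP(\bm X_{\cA}))$.

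We split $\cP$ into a low-risk part $\cL$, whose risks are at most $1/2$, and a remainder $\cR$ of size $n$. Define
\begin{align}
H^*&=\sum_{i\in\cP}h(\min\{p_i,\tfrac12\}),\quad Q^*=\sum_{i\in\cR}\max\{q_i,\tfrac12\},\\
W_r&=n+\frac{H_{\cL}-\sum_{i\in\cR:\,p_i<r}D(p_i\|r)}{\log(1/r)},
\end{align}
and $W=\max_{1/4\le r\le1/2}W_r$. Note that $W_{1/2}=H^*$.

\begin{definition}
A sequence of split populations is in the \emph{mixed regime} if $H^*\to\infty$ and $\mu_{\cL}+\sqrt{V_{\cL}}=o(H^*)$.
\end{definition}

For example, this holds if $\max_{\cL}p_i\to0$ and $\log(1/\min_{\cL}p_i)=o(H^*)$. We will use two standard facts. The first is the monotonicity of \cite{yao-mono}, stated for unequal risks.

\begin{lemma}\label{lem:mono}
Removing an item or lowering a risk does not increase $T^*$. In particular, $T^*\ge H^*$.
\end{lemma}

\begin{Proof}
A removed item can be simulated by a coin. For $p_i<p_i'$, toss a coin $C$ such that $X_i\vee C$ has risk $p_i'$, and run the algorithm for $p_i'$ on $X_i\vee C$. If $C=1$, skip all tests containing $i$, treating them as positive, and test $i$ alone at the end. At least one test is skipped, since a zero-error algorithm tests every item. For the last claim, lower all risks above $1/2$ to $1/2$ and apply the entropy bound.
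\end{Proof}

\begin{lemma}\label{lem:prefix}
A set $\cA$ whose statuses have any known joint law can be classified with at most $H(\bm X_{\cA})+2\mu_{\cA}+2$ expected tests.
\end{lemma}

\begin{Proof}
Order $\cA$, and let $F$ be the position of the next defective, or $|\cA|+1$ if there is none. Testing the unclassified items up to position $f$ decides whether $F\le f$. By \cite{gilbert}, such comparisons find $F$ with expected cost at most its current conditional entropy plus $2$. We repeat this until no defective remains. There are at most $\mu_{\cA}+1$ searches on average, and the entropies add up to $H(\bm X_{\cA})$ by the chain rule.
\end{Proof}

\section{Algorithms and Analysis}
\subsection{Templates}
The algorithm works in rounds. A template prescribes the distribution of the result of a round.

\begin{definition}
A \emph{template} for risk $p$ is a full binary tree with leaves $1,\dots,k+1$ from left to right, together with a positive probability vector $\bm w=(w_1,\dots,w_{k+1})$. The tails $z_j=\sum_{i>j}w_i$ must satisfy
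\begin{align}
w_j\ge p\,z_{j-1},\qquad 1\le j\le k,\label{eq:template}
\end{align}
with at least one strict inequality.
\end{definition}

Condition \eqref{eq:template} says that $z_j/q^j$ is nonincreasing, starting from $z_0=1$. Let $t$ be the mean leaf depth under $\bm w$, and put
\begin{align}
u=\frac1q\sum_{j=1}^kz_j,\qquad \tau=\frac tu,\qquad b=\frac{H(\bm w)}u-h(p).
\end{align}
We will see that a round classifies $u$ items of risk $p$ on average. Each such item costs $\tau$ tests, and these tests also yield $b$ bits about low-risk items.

We have $0<u\le k$. Also $b>0$: the function $\phi(x)=h(x)/(1-x)$ is strictly increasing, so the chain rule gives
\begin{align}
H(\bm w)=\sum_{j=1}^kz_j\,\phi(w_j/z_{j-1})>qu\,\phi(p)=u\,h(p).
\end{align}
A template is \emph{balanced} if leaf $j$ has depth $\log(1/w_j)$ for every $j$. In that case $t=H(\bm w)$, so $\tau-b=h(p)$.

The \emph{single-item template of level} $r\in(p,\frac12]$ has $k=1$ and $\bm w=(r,1-r)$. It is balanced when $r=\frac12$. Direct calculation gives $\tau=q/(1-r)$ and
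\begin{align}
b=q\big(\phi(r)-\phi(p)\big)=D(p\|r)+(\tau-1)\log\frac1r.\label{eq:single}
\end{align}

\subsection{Shared-Pool Algorithm}
One \emph{pass} takes a template, an ordered set $\cA$ of low-risk items, $kR$ items of risk $p$, and a parameter $0<\eta<\frac12\min_jw_j$. We maintain a classified prefix of $\cA$, initially empty. Let $F$ be the position of the first defective after this prefix, or $|\cA|+1$ if there is none. Let $\pi$ be the law of $F$ given all results so far.
\begin{enumerate}
\item Repeat the following until $\cA$ is classified or $R$ rounds have been played.
\begin{enumerate}
\item \emph{Check.} If $\pi(f)\ge\eta$ for some $f$, decide whether $F=f$ with at most two tests inside $\cA$. If so, extend the classified prefix through $f$.
\item \emph{Round.} Otherwise, take $k$ unused items of risk $p$. For $1\le j\le k$, let $f_j$ be the largest $f$ with $\pi(F>f)\ge z_j/q^j$. Let $\cS_j$ consist of the first $j$ new items and the unclassified items of $\cA$ up to position $f_j$. These pools are nested. Let $Y$ be the index of the first positive one, or $k+1$ if there is none. Find $Y$ by descending the tree: at a node whose left subtree ends with leaf $j$, test $\cS_j$ and go left if it is positive.
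\end{enumerate}
\item Finish classifying $\cA$ by Lemma~\ref{lem:prefix}, applied to its posterior law.
\item For each past round, $J=\min\{j:F\le f_j\}$ is now known, where $J=k+1$ if there is no such $j$. The first $Y-1$ new items of that round are non-defective. If $Y<J$, the $Y$th is defective. We say that these items are \emph{read}. All unread items go back to the population.
\end{enumerate}

\subsection{Example Run}
Take $p=0.4$ and the single-item template of level $1/2$. A pool holds one high-risk item and a low-risk prefix that is clean with probability about $5/6$. The pool is then negative with probability about $1/2$.

After a positive result, we do not try to find out which part caused it. We update $\pi$ and continue with a new high-risk item. In the end, the prefix turns out to have been clean in about $5/6$ of the rounds, and each of those rounds was in effect an individual test. Thus a high-risk item costs $1.2$ tests. These give $h(0.4)\approx0.971$ bits about the item and $0.229$ bits about the low-risk part.

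\subsection{Cost of the Algorithm}
In this subsection, $p$ and the template are fixed, and $N\to\infty$ is a scale parameter. We call a set $\cA$ \emph{sparse} if $\mu_{\cA}+\sqrt{V_{\cA}}=o(N)$. Subsets of sparse sets are sparse. Since each item has entropy at most $1$, a set can be cut into a fixed number of parts with prescribed entropies, up to $O(1)$.

\begin{lemma}\label{lem:pass}
Let $R=O(N)$, and let $\cA$ be sparse with $H_{\cA}=ubR+o(N)$. For a suitable $\eta\to0$, a pass uses $tR+o(N)$ expected tests, and the number $U$ of items read satisfies $\EE|U-uR|=o(N)$. Given all results, the unread items are independent with risk $p$.
\end{lemma}

\begin{Proof}
First fix $\eta$. Write $A\approx B$ if $\EE|A-B|\le C\eta N+o(N)$, where $C$ does not depend on $\eta$. A sum of $O(N)$ bounded martingale differences has $L^1$ norm $O(\sqrt N)$, so it is $\approx0$.

A failed check excludes a value of $F$, and a successful one lengthens the prefix, so step~1 terminates. Each check succeeds with conditional probability at least $\eta$. The expected number of successes is at most $\mu_{\cA}+1$. Hence checks use at most $2(\mu_{\cA}+1)/\eta=o(N)$ expected tests.

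In a round, $Y$ is the minimum of $J$ and the index of the first defective new item. Given $\bm X_{\cA}$ and the earlier results, observing $Y$ is therefore the same as inspecting the first $J-1$ new items in order and stopping at the first defective. These are exactly the items read. So the unread items keep their prior law, and the values read form an i.i.d.\ sequence up to a stopping time $U\le kR$. Let $\rho\le R$ be the number of rounds, and let $\Sigma$ be the sum of $\log(1/\PP(X_i))$ over the items read. Round $s$ reads $Y_s-1$ zeros, so
\begin{align}
\sum_{s\le\rho}(Y_s-1)\approx qU,\qquad \Sigma\approx h(p)U.\label{eq:read}
\end{align}

Now let $\PP_s$ denote probability given only the results before round $s$. All atoms of $\pi$ are then below $\eta$, so
\begin{align}
z_j\le\PP_s(Y_s>j)=q^j\pi(F>f_j)\le z_j+\eta.
\end{align}
Thus $|\PP_s(Y_s=j)-w_j|\le\eta$. It follows that the number of tests in rounds is $\approx t\rho$, and that
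\begin{align}
\sum_{s\le\rho}(Y_s-1)\approx qu\rho,\quad\sum_{s\le\rho}\log\frac1{\PP_s(Y_s)}\approx H(\bm w)\rho.\label{eq:rounds}
\end{align}
Comparing with \eqref{eq:read} gives $U\approx u\rho$.

Let $\Pi$ be the record of results in step~1, and let $M=\log(1/\PP(\bm X_{\cA}|\Pi))$. By Bayes' rule,
\begin{align}
M=\log\frac1{\PP(\bm X_{\cA})}+\Sigma-\log\frac1{\PP(\Pi)}.
\end{align}
The first term is $\approx ubR$, since $\sqrt{V_{\cA}}=o(N)$. The checks contribute a nonnegative amount to $\log(1/\PP(\Pi))$, with mean at most one bit per test. So \eqref{eq:read} and \eqref{eq:rounds} give
\begin{align}
M\approx ubR+u\,h(p)\rho-H(\bm w)\rho=ub\,(R-\rho).
\end{align}
Both sides are nonnegative. On every outcome at least one of them is zero, because $\rho<R$ means that $\cA$ was classified in step~1. Hence $M\approx0$ and, as $ub>0$, also $\rho\approx R$.

Step~2 costs at most $\EE[M]+2\mu_{\cA}+2$ expected tests. The total number of tests is therefore $\approx tR$, and $U\approx uR$. Letting $\eta\to0$ slowly enough completes the proof.
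\end{Proof}

\begin{lemma}\label{lem:class}
Let $m=O(N)$, and let $\cA$ be sparse with $H_{\cA}=bm+o(N)$. Then $\cA$ and $m$ items of risk $p$ can be classified with at most $\tau m+o(N)$ expected tests.
\end{lemma}

\begin{Proof}
Put $c=1-u/k\in[0,1)$. Run a pass with $R=\lfloor m/k\rfloor$ on a part of $\cA$ of entropy $ubR+o(N)$. It costs $(1-c)\tau m+o(N)$. If more than $\lfloor cm\rfloor$ items of risk $p$ remain, test the excess individually, at expected cost $o(N)$. If fewer remain, add simulated ones.

We now have a problem of the original form, with $\lfloor cm\rfloor$ in place of $m$. After $j$ passes, finish by individual tests and Lemma~\ref{lem:prefix}. The total is at most $\tau m+(1+b)c^jm+o(N)$, and $j$ is arbitrary.
\end{Proof}

\begin{corollary}\label{cor:cost}
In the mixed regime, suppose that each item of $\cR$ either belongs to one of finitely many classes, each with a fixed risk and template, or is tested individually. Let $(\tau_i,b_i)$ be the parameters of its template, or $(1,0)$ in the latter case. If $\sum_{i\in\cR}b_i\le H_{\cL}+o(H^*)$, then
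\begin{align}
T^*\le H_{\cL}+\sum_{i\in\cR}(\tau_i-b_i)+o(H^*).
\end{align}
\end{corollary}

\begin{Proof}
Take $N=H^*$. Each class has size $m=O(N)$. Give it a part of $\cL$ of entropy $bm+o(N)$ and apply Lemma~\ref{lem:class}. Classify the rest of $\cL$ by Lemma~\ref{lem:prefix}.
\end{Proof}

\subsection{Balanced Templates for Small Risks}
For small $p$, a single-item template uses far more low-risk entropy than necessary, so we put several items in each round.

\begin{lemma}\label{lem:balanced}
Every $p\le\frac14$ has a balanced template with $\tau\le1.84\,h(p)$.
\end{lemma}

\begin{Proof}
Choose an integer $a\ge2$ such that $\ell=2^{-a}$ satisfies $\ell/2<p\le\ell$. Let $y=\ell/(2p)\in[\frac12,1)$, and let $z$ be the largest multiple of $\ell$ not exceeding $y$. Cut $[0,1]$, from left to right, into $(1-z)/\ell$ intervals of length $\ell$, then $(2z-1)/\ell$ intervals of length $\ell/2$, and one of length $1/2$.

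These are dyadic intervals, so they are the leaves of a tree with the depths required for balance. Condition \eqref{eq:template} holds because $\ell\ge p$ and $\ell/2\ge pz$. It is strict somewhere, since two consecutive intervals have equal length. Summing arithmetic progressions gives $t=a/2+z$ and $qu=(2z^2+1-\ell)/(4\ell)$. Thus
\begin{align}
\frac{\tau}{h(p)}=\frac{2\ell(a+2z)}{(2z^2+1-\ell)\,\phi(p)}.\label{eq:ratio}
\end{align}
Since $\log(1/p)=a+\log(2y)\ge a+2y-1$, we have $\phi(p)\ge p\log(1/p)+p\ge p(a+2z)$. For $\ell\le\frac18$, this gives
\begin{align}
\frac{\tau}{h(p)}\le\frac{4y}{2z^2+1-\ell}\le\frac{4z+1/2}{2z^2+7/8}<1.84,
\end{align}
where the last step holds because $3.68z^2-4z+1.11$ has no real root.

For $\ell=\frac14$ there are two cases. If $p>\frac16$, then $z=\frac12$ and \eqref{eq:ratio} is at most $\frac65/\phi(\frac16)<1.6$. Otherwise $z=\frac34$, and \eqref{eq:ratio} is at most $\frac{14}{15}/\phi(\frac18)<1.6$.
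\end{Proof}

\section{Bounds}
\subsection{Tests with Predictable Results}
View any deterministic zero-error algorithm as a decision tree, with unreachable nodes deleted. Let $\Omega_v$ be the set of status vectors that reach node $v$, and let $\PP_v$ be probability given $\Omega_v$. At an internal node, let $\theta_v$ be the conditional probability of a negative result. Summing over internal nodes,
\begin{align}
\EE[T]=\sum_v\PP(\Omega_v),\qquad H(\bm X)=\sum_v\PP(\Omega_v)h(\theta_v).\label{eq:chain}
\end{align}

\begin{lemma}\label{lem:key}
Suppose that $p_i\ge p$ for all $i\in\cR$, where $\frac14<p\le p_U$. Let $\kappa=1$ if $p=p_U$, and $\kappa=7/(4p-1)$ otherwise. Then every zero-error algorithm satisfies
\begin{align}
\sum_{i\in\cR}q_i\le\sum_v\PP(\Omega_v)\big[\theta_v+\kappa(1-2\theta_v)_+\big].\label{eq:key}
\end{align}
\end{lemma}

For $\kappa=1$, the bracket equals $\max\{\theta_v,1-\theta_v\}$, the probability of guessing the result correctly. The difficult tests are those with two high-risk items, since one negative result clears both. A positive result, however, tends to bias a later test. The proof records this future bias in a potential function.

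\begin{Proof}
Put $\beta=1$ if $p=p_U$, and $\beta=1/(4p-1)$ otherwise. In both cases $1\le\beta\le\kappa$. Note that $p=q^2$ when $p=p_U$.

\emph{Open items.} Call $x\in\cR$ \emph{open} at $v$ if it has not yet been in a negative test. Let $e_x$ be its unit vector. If $x$ is open, $\omega\in\Omega_v$ and $\omega_x=0$, then $\omega+e_x\in\Omega_v$. Also, adding $e_x$ to any vector with $\omega_x=0$ multiplies its probability by at least $p/q$.

For a set $\cS$ of open items and a vector $\omega$ that vanishes on $\cS$, the \emph{fiber} of $\omega$ is the set of vectors that agree with $\omega$ outside $\cS$. It has probability at least $q^{-|\cS|}\PP(\omega)$. If $\omega\in\Omega_v$, the whole fiber lies in $\Omega_v$, and we call it \emph{full}.

Let $\cS_v$ be the set of open items in the pool at $v$, and let $k_v=|\cS_v|$. Counting full fibers gives $\theta_v\le q^{k_v}$. At a leaf, $\Omega_v$ is a single vector, so no non-defective item is open. Hence $\sum_{i\in\cR}q_i=\sum_v\PP(\Omega_v)k_v\theta_v$. It remains to prove $\sum_v\PP(\Omega_v)s_v\ge0$, where
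\begin{align}
s_v=\kappa(1-2\theta_v)_+-(k_v-1)\theta_v.
\end{align}

\emph{The potential.} A \emph{hole} of a pair $\{x,y\}\subseteq\cR$ at $v$ is a vector $\omega\notin\Omega_v$ with $\omega_x=\omega_y=0$ such that $\omega+e_x$ and $\omega+e_y$ both lie in $\Omega_v$. Let $g_v(x,y)$ be the total probability of these holes divided by $\PP(\Omega_v)$. If $g=g_v(x,y)>0$, then $x$ and $y$ are open, and
\begin{align}
g\le\frac{q^2}{1-q^2},\qquad \PP_v(X_x=1)\ge p(1+g).\label{eq:holes}
\end{align}
The first bound holds because the other three vectors in the $\{x,y\}$-fiber of a hole lie in $\Omega_v$. For the second, add $e_x$ to every hole and to every $\omega\in\Omega_v$ with $\omega_x=0$. This gives $\PP_v(X_x=1)\ge\frac pq(g+\PP_v(X_x=0))$, which rearranges to the claim.

Define $\psi(g)=\beta\,(2p(1+g)-1)_+$ and
\begin{align}
\Phi(v)=\max_{\cM}\sum_{\{x,y\}\in\cM}\psi(g_v(x,y)),
\end{align}
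where $\cM$ ranges over families of disjoint pairs in $\cR$. There are no holes at the root or at a leaf, so $\Phi$ vanishes there. Let $\bar\Phi(v)$ be the conditional mean of $\Phi$ over the children of $v$. By telescoping, it suffices to prove
\begin{align}
\Phi(v)-\bar\Phi(v)\le s_v\label{eq:step}
\end{align}
at each internal node. Fix $v$, and write $\theta,\cS,k$ for $\theta_v,\cS_v,k_v$. Fix a maximizing $\cM$ all of whose terms are positive.

A hole $\omega$ of $\{x,y\}$ remains a hole at one of the children unless the test separates $\omega+e_x$ from $\omega+e_y$. In that case we say that it is \emph{cut}. This requires that exactly one of $x,y$ lies in $\cS$ and that $\omega$ vanishes on $\cS$. Let $\chi$ be the probability of the cut holes of the pair, divided by $\PP(\Omega_v)$. The mean of $g$ over the children is at least $g-\chi$. Since $\psi$ is convex and nondecreasing with slope at most $2p\beta$, the term of this pair decreases on average by at most $2p\beta\chi$. In particular, pairs that do not meet $\cS$ lose nothing.

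\emph{Case $k\le1$.} At the children, use $\cM$ without the pair that meets $\cS$, if there is one. By \eqref{eq:holes}, any pair containing some $x\in\cS$ has
\begin{align}
\psi(g)\le\beta\,(2\PP_v(X_x=1)-1)_+\le\beta(1-2\theta)_+.\label{eq:drop}
\end{align}
As $s_v\ge\beta(1-2\theta)_+$ in this case, \eqref{eq:step} follows.

\emph{Case $k\ge3$.} Keep $\cM$ at the children. For $x\in\cS$, let $A_x$ be the set of $\omega\notin\Omega_v$ that vanish on $\cS$ and have $\omega+e_x\in\Omega_v$. Put $\alpha=\sum_{x\in\cS}\PP(A_x)/\PP(\Omega_v)$. Each $x$ is in at most one pair, and the cut holes of that pair lie in $A_x$. So the left side of \eqref{eq:step} is at most $2p\beta\alpha$.

Suppose that $\omega$ lies in exactly $j\ge1$ of the sets $A_x$. Its $\cS$-fiber is not full. Within this fiber, $\Omega_v$ contains $j$ vectors with one defective in $\cS$, and at least $j(k-1)/2\ge j$ vectors with two. Their total probability is at least $j(p/q+p^2/q^2)\PP(\omega)=jpq^{-2}\PP(\omega)$. Adding the full fibers gives
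\begin{align}
\theta q^{-k}+pq^{-2}\alpha\le1.
\end{align}
It is therefore enough to check that
\begin{align}
2\beta q^2(1-\theta q^{-k})\le\kappa(1-2\theta)-(k-1)\theta
\end{align}
for $0\le\theta\le q^k$. Both sides are affine in $\theta$. At $\theta=0$, this is $2\beta q^2\le\kappa$, which holds. At $\theta=q^k$, it is $(k-1)q^k\le\kappa(1-2q^k)$. If $p=p_U$, this follows from $(k+1)q^k\le4q^3<1$. Otherwise $q<\frac34$, and $(k-1)q^k<1<7\cdot\frac5{32}\le\kappa(1-2q^k)$.

\emph{Case $k=2$.} Let $\cS=\{x,y\}$. Delete from $\cM$ the at most two pairs that meet $\cS$, and let $\Psi$ be the sum of their terms. At the positive child, insert the pair $\{x,y\}$. Every vector that reaches the negative child is a hole of this pair. So the pair adds at least $(1-\theta)\psi(\theta/(1-\theta))\ge\beta(2p-1+\theta)$ to the mean. It suffices to show that
\begin{align}
\Psi\le\kappa(1-2\theta)_+-\theta+\beta(2p-1+\theta).\label{eq:pair}
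\end{align}

First let $p<p_U$. Then $\beta(2p-\frac12)=\frac12$, so the last two terms sum to $(\beta-1)(\theta-\frac12)\ge-\beta(1-2\theta)_+$. By \eqref{eq:drop}, $\Psi\le2\beta(1-2\theta)_+$. As $\kappa=7\beta$, \eqref{eq:pair} follows.

Now let $p=p_U$. The right side of \eqref{eq:pair} is at least $2(p-\theta)$. This is nonnegative, which settles the case where no pair is deleted.

Suppose that one pair is deleted, say a pair containing $x$, with value $g$. By \eqref{eq:holes}, $g\le q$, so $pg\le pq=1-2p$ and $\psi(g)\le pg$. Since $y$ is open, \eqref{eq:holes} also gives
\begin{align}
\theta\le q\,\PP_v(X_x=0)\le q(q-pg)=p-qpg.
\end{align}
Hence $\Psi\le(p-\theta)/q\le2(p-\theta)$.

Finally, suppose that two pairs $\{x,x'\}$ and $\{y,y'\}$ are deleted, with values $g$ and $g'$. Put $\xi=\PP_v(X_x=X_y=0)\ge\theta$ and $\xi'=\PP_v(X_{x'}=X_{y'}=0)$. Add $e_x$ to the holes of $\{x,x'\}$, and add $e_y$ to the holes of $\{y,y'\}$. The two resulting sets lie in $\Omega_v$. They avoid the full $\{x,y\}$-fibers, because a full fiber contains no hole. A vector in both sets vanishes at $x'$ and $y'$. Therefore
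\begin{align}
\xi q^{-2}+\frac pq(g+g')\le1+\xi'.
\end{align}
All four items are open, so the same holds with $\xi$ and $\xi'$ exchanged. Use the version with the larger of the two on the left. Since $q^{-2}-1=q^{-1}$, we obtain $\theta+p(g+g')\le q$. Consequently,
\begin{align}
\Psi=4p-2+2p(g+g')\le2(p-\theta).
\end{align}
This proves \eqref{eq:step} in all cases.
\end{Proof}

\subsection{The Optimal Number of Tests}
For risks below $1/2$, the entropy bound and \cite{doger} place $T^*$ between $H(\bm X)$ and $H(\bm X)+3\mu+1$. When $n$ is comparable to $H^*$, these differ by a constant factor. The following theorem closes the gap.

\begin{theorem}\label{thm:main}
Suppose that $p_i\ge p_U$ for all $i\in\cR$. Then $T^*\ge W$ for every finite population. In the mixed regime,
\begin{align}
T^*=(1+o(1))\,W.
\end{align}
\end{theorem}

\begin{Proof}
\emph{Lower bound.} For $r\le p_U$ we have $W_r\le W_{p_U}$, so fix $r\in[p_U,\frac12]$. Lower to $r$ every risk in $\cR$ that exceeds $r$. This leaves $W_r$ unchanged and does not increase $T^*$. With $\lambda=\log\frac{1-r}r\ge0$, we have
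\begin{align}
h(x)+\lambda(1-x)=\log\frac1r-D(x\|r).\label{eq:gibbs}
\end{align}
Taking $x=\min\{\theta_v,1-\theta_v\}$ shows that $\log(1/r)\ge h(\theta_v)+\lambda\max\{\theta_v,1-\theta_v\}$. Sum this over the tree, using \eqref{eq:chain} and Lemma~\ref{lem:key} with $\kappa=1$. We get
\begin{align}
\EE[T]\log\frac1r\ge H_{\cL}+\sum_{i\in\cR}\big(h(p_i)+\lambda q_i\big)=W_r\log\frac1r,
\end{align}
where the equality is \eqref{eq:gibbs} with $x=p_i$.

\emph{Upper bound.} Note that $n=O(H^*)$. Round each risk in $\cR$ below $\frac12$ up to a finite grid of mesh $\epsilon$ that contains $\frac12$. This does not decrease $T^*$. It changes $W$ by at most $2\epsilon n$, since $|\partial_pD(p\|r)|\le\log3$ for $\frac14\le p\le r\le\frac12$. For the rounded risks, define
\begin{align}
B(r)=\sum_{i\in\cR}q_i\big(\phi(r)-\phi(p_i)\big)_+.
\end{align}
This function is continuous, and $B(\frac14)=0$. Choose a level in $[\frac14,\frac12]$ at which $B$ equals $H_{\cL}$, or the level $\frac12$ if $B(\frac12)<H_{\cL}$.

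By passing to subsequences, we may assume that these levels converge to a fixed $r$. Then $B(r)\le H_{\cL}+o(H^*)$. If $r<\frac12$, then also $B(r)=H_{\cL}+o(H^*)$.

Use the single-item template of level $r$ for the items of $\cR$ with $p_i<r$, and test the other items of $\cR$ individually. Corollary~\ref{cor:cost} and \eqref{eq:single} give, respectively,
\begin{align}
T^*&\le\sum_{i\in\cR}\tau_i+H_{\cL}-B(r)+o(H^*),\\
W_r&=\sum_{i\in\cR}\tau_i+\frac{H_{\cL}-B(r)}{\log(1/r)}.
\end{align}
Whether $r<\frac12$ or $r=\frac12$, it follows that $T^*\le W_r+o(H^*)$. Since $W\ge H^*$ and $\epsilon$ is arbitrary, the proof is complete.
\end{Proof}

The lower bound with $r=\frac12$ is the entropy bound $H^*$. With $\cL=\emptyset$ and $r=p_U$, it is Ungar's theorem. The constant $p_U$ cannot be lowered: if $\cL=\emptyset$ and all risks equal $p\in[\frac14,p_U)$, then $W=n$, while two items can be classified with $3-q-q^2<2$ expected tests.

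The theorem holds along every sequence in the mixed regime. So $T^*/W$ is also arbitrarily close to $1$ in large populations whose low risk is a small enough constant.

\subsection{Attaining the Entropy Bound}
We can decide whether the entropy bound is attainable over a wider range of risks.

\begin{theorem}\label{thm:threshold}
Fix $p>\frac14$, and suppose that $p_i\ge p$ for all $i\in\cR$. In the mixed regime,
\begin{align}
\frac{T^*}{H^*}\to1\quad\text{if and only if}\quad\limsup\frac{2Q^*}{H^*}\le1.
\end{align}
\end{theorem}

\begin{Proof}
For necessity, we may assume $p<p_U$. By Lemma~\ref{lem:mono}, we may also lower all risks above $\frac12$ to $\frac12$. The bracket in \eqref{eq:key} is at most $\frac12+\kappa|1-2\theta_v|$. Pinsker's inequality gives $(1-2\theta_v)^2\le2(1-h(\theta_v))$. By \eqref{eq:chain} and the Cauchy--Schwarz inequality,
\begin{align}
Q^*\le\frac{T^*}2+\kappa\sqrt{2T^*(T^*-H^*)}.
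\end{align}
So $T^*/H^*\to1$ forces $2Q^*\le H^*+o(H^*)$.

For sufficiency, round the risks up as in the proof of Theorem~\ref{thm:main}. This does not increase $Q^*$, and it increases $H^*$ by at most $2\epsilon n$. Use the single-item template of level $\frac12$ for risks below $\frac12$, and individual tests for the others. Then $\tau_i=2\max\{q_i,\frac12\}$ and $\tau_i-b_i=h(\min\{p_i,\frac12\})$. Thus
\begin{align}
\sum_{i\in\cR}b_i=2Q^*-H^*+H_{\cL}\le H_{\cL}+o(H^*).
\end{align}
Corollary~\ref{cor:cost} gives $T^*\le H^*+o(H^*)$ for the rounded risks, and we let $\epsilon\to0$.
\end{Proof}

The constant $\frac14$ is sharp, and the threshold jumps there. If all risks in $\cR$ equal $\frac14$, the balanced template $\bm w=(\frac14,\frac14,\frac12)$ has $\tau=0.9$, so $H^*\ge0.9n$ is enough. For a fixed risk slightly above $\frac14$, almost $1.5n$ is needed.

Our last theorem places no restriction on the risks in $\cR$.

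\begin{theorem}\label{thm:universal}
Let $\gamma=\frac12\log3-\frac13\approx0.459$. In the mixed regime, if $H_{\cL}\ge\gamma H^*$, then
\begin{align}
T^*=(1+o(1))\sum_{i\in\cP}h(\min\{p_i,\tfrac12\}).
\end{align}
This is false for every smaller constant in place of $\gamma$.
\end{theorem}

\begin{Proof}
Put $K=1/(1-\gamma)=3/(2h(\frac14))>1.848$. The hypothesis says that $H_{\cL}\ge(K-1)(H^*-H_{\cL})$.

Fix a small $\delta>0$. Classify the items of $\cR$ with risk below $\delta$ by Lemma~\ref{lem:prefix}. This costs their entropy plus at most $2H^*/\log(1/\delta)+2$. Round each risk $p\in[\delta,\frac12)$ in $\cR$ up to a point $p'$ of a finite grid that contains $\frac14$ and $\frac12$. Choose the grid so that $h(p')\le(1+\epsilon)h(p)$, where $\epsilon<0.005$. Items whose risk is now at least $\frac12$ are tested individually.

If $p'\le\frac14$, use Lemma~\ref{lem:balanced}, which gives $b\le0.84\,h(p')\le(K-1)h(p)$. If $\frac14<p'<\frac12$, then $p>\frac14$, and the single-item template of level $\frac12$ gives
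\begin{align}
b=2(1-p')-h(p')\le\tfrac32-h(p)\le(K-1)h(p).
\end{align}
Hence $\sum_ib_i\le H_{\cL}$. All these templates are balanced, so Corollary~\ref{cor:cost} yields
\begin{align}
T^*\le\Big(1+\epsilon+\frac2{\log(1/\delta)}+o(1)\Big)H^*.
\end{align}
Let $\epsilon,\delta\to0$, and recall that $T^*\ge H^*$.

For sharpness, let $0<\gamma'<\gamma$. Choose $p\in(\frac14,\frac12)$ with $h(p)<2q(1-\gamma')$, which is possible by continuity at $\frac14$. Let $\cR$ consist of $n$ items of risk $p$. Let $\cL$ consist of the fewest items of risk $1/n$ for which $H_{\cL}\ge\gamma'H^*$. This sequence is in the mixed regime, and $2Q^*/H^*\to2q(1-\gamma')/h(p)>1$. By Theorem~\ref{thm:threshold}, $T^*/H^*$ does not tend to $1$.
\end{Proof}

\section{Numerical Results}
We evaluate Theorem~\ref{thm:main} when all $n$ high-risk items have the same risk $p\in[p_U,\frac12)$. If $H(\bm X)\ge2nq$, the optimum is asymptotic to $H(\bm X)$. Otherwise, it is asymptotic to the solution $T\in[n,2nq]$ of
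\begin{align}
T\,h\!\left(\frac{nq}T\right)=H(\bm X),
\end{align}
and the level is $r=1-nq/T$. Table~\ref{tab} lists the values for $p=0.4$. They are limits computed from this formula, not simulation results. The last column is $1+H_{\cL}/n$, the limiting cost of the best algorithm that never pools the two parts together.

\begin{table}[h]
\caption{Limiting number of tests divided by $n$, for $p=0.4$.}
\label{tab}
\centering
\begin{tabular}{ccccc}
\hline
$H_{\cL}/n$ & Level $r$ & Entropy & Optimum & Separate\\
\hline
0 & 0.40 & 0.971 & 1.000 & 1.000\\
0.044 & 0.42 & 1.015 & 1.034 & 1.044\\
0.112 & 0.45 & 1.083 & 1.091 & 1.112\\
0.229 & 0.50 & 1.200 & 1.200 & 1.229\\
0.500 & 0.50 & 1.471 & 1.471 & 1.500\\
\hline
\end{tabular}
\end{table}

At level $r$, an additional bit of low-risk entropy costs $1/\log(1/r)$ tests. For $p=0.4$, this price starts at $0.756$ and rises to $1$ at the threshold of Theorem~\ref{thm:threshold}. Below that threshold, a tester who must classify the high-risk items anyway can classify the low-risk items at an extra cost smaller than their entropy. For high risks between $\frac14$ and $p_U$, our results locate the threshold but do not determine the optimum below it.

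\end{document}
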